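# A Limit to Flattability: Home Spaces of Priority Vector Addition Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Priority vector addition systems (Priority VAS) are counter systems with nested zero tests. Guttenberg showed that they inherit two properties of plain VAS: semilinear inductive invariants and flattability. For plain VAS, the two have a common strengthening. If a semilinear target is a *home space*, meaning that it stays reachable whatever the system does, then one flat scheme leads to it from every reachable configuration, and a semilinear invariant certifies this. We show that a single zero test destroys this strengthening and makes the semilinear home-space problem undecidable.

We also determine which targets are responsible. Fix the permitted nested tests and a semilinear target, and allow any number of further untested counters that the target ignores. If the target *crosses* a test, which is a decidable geometric condition, then flat schemes, invariants and decidability all fail in one fixed system. Otherwise all three hold in every system. As a consequence, liveness and the existence of a live marking are decidable for Petri nets with nested inhibitor arcs, whereas reachability of a live marking is undecidable with one inhibitor arc.

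## 1 Introduction

Vector addition systems (VAS), or Petri nets, are finite programs over counters that can be increased and decreased but not tested for zero. Their reachability problem is decidable [19] and Ackermann-complete [3, 15, 16]. Many correctness requirements ask for more than reachability: the target should *remain* reachable, whatever the system has done so far. Such a target is called a *home space* [4]. Liveness and resettability are requirements of this kind.

Two theorems of Leroux supply certificates for VAS. By [13], every unreachable target is excluded by a semilinear inductive invariant. By [14], every semilinear part of the reachability relation is *flattable*, that is, covered by the runs of a scheme $w_1^*\cdots w_r^*$ without nested loops. Jančar and Leroux [11] proved that the home-space problem is decidable for semilinear sets, and their proof allows the two certificates to be combined. If a semilinear set $T$ is a home space for a semilinear set $S$, then there are a semilinear inductive set $I$ and a scheme $\pi$ with

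$$\mathrm{post}^*(S)\subseteq I\subseteq \mathrm{pre}_\pi(T).\tag{1}$$

Here $\mathrm{pre}_\pi(T)$ consists of the configurations that reach $T$ along $\pi$. This is flattability with no semilinearity assumption on the reachability set.

Priority VAS permit zero tests as long as they are nested: a test on a counter also tests all earlier counters. Reachability remains decidable [20, 2] and Ackermannian [8]. Termination, coverability and deadlock-freeness in such hierarchical models are studied in [1]. Guttenberg [7] extended both theorems of Leroux to Priority VAS. The limit of flattability that he points out, following [17], lies outside the model, since it combines a zero test with a reset. Inside the model both certificates are available for arbitrary semilinear sets, so one might expect (1) to extend as well.

We show that it does not, and we find the exact boundary.

1. **Lower bound.** There is a fixed system with one zero-testing edge for which the home-space problem is undecidable and certificates of the form (1) can fail to exist. The target only asks for a control state and for one counter to be zero (Lemma 7 and Corollary 9).
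2. **Dichotomy.** Fix the permitted tests and a semilinear target, and allow further untested counters that the target ignores. Flat schemes, invariants and decidability hold for all such systems if and only if the target crosses none of the tests (Theorem 5).
3. **Petri nets.** With nested inhibitor arcs, liveness, the existence of a live marking and the home-state property are decidable. With one inhibitor arc, it is undecidable whether a live marking is reachable, and whether a deadlock always remains reachable (Corollaries 18 and 19).

The results rest on two ideas.

**Undoing failed attempts with one zero test.** Consider a system that chooses numbers $y,v$ with $v\le y^2$ and then tries to confirm this inequality. An attempt consumes $y$, nondeterministically computes some number up to $y^2$, and subtracts it from $v$. The target is $v=0$.

Most attempts fail. In a plain VAS, a failed attempt cannot be reliably undone, since nothing forces the system to restore all of its input. One zero test, on the sum of the scratch and backup counters, does force this. The target then remains reachable forever, and it is reachable from a pair $(y,v)$ exactly when $v\le y^2$. Any set $I$ as in (1) would therefore define a parabola.

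Replacing the two squares by arbitrary polynomials gives undecidability, as in the proof by Rabin and Hack for inclusion of reachability sets [10]. Jančar and Leroux used that inclusion problem for targets that are reachability sets of a second net [11, Proposition 4.2]. Our target is semilinear, and the zero test lets the second net run inside the first.

**A geometric criterion on the target.** In this example, the test requires one quantity to vanish and ignores $v$, while the target requires $v$ to vanish and ignores the tested quantity. We call this pattern a *crossing*. We prove that it is the only obstruction, among all semilinear targets. The proof removes the tests one level at a time and uses both theorems of [7].

**Structure of the paper.** Section 2 fixes notation. Section 3 defines the model and states the dichotomy. Section 4 proves the lower bound. Section 5 introduces cores and a second description of crossings, and Section 6 uses them to complete the dichotomy. Section 7 gives the consequences for Petri nets.

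## 2 Preliminaries

We write $\mathbb N$ for the non-negative integers and $x(i)$ for the $i$-th entry of a vector. For $x\in\mathbb N^n$ and $0\le g\le n$, put
$$\|x\|_g=x(1)+\dots+x(g),\qquad \|x\|=\|x\|_n .$$
The *face* of level $g$ is $F_g=\{x\in\mathbb N^n\mid \|x\|_g=0\}$. Thus $\mathbb N^n=F_0\supseteq\dots\supseteq F_n=\{0\}$. A set is *$g$-bounded* if $\|\cdot\|_g$ is bounded on it. In particular, every set is $0$-bounded.

A *linear* set has the form $b+\mathbb Np_1+\dots+\mathbb Np_m$, with base $b\in\mathbb N^n$ and periods $p_i\in\mathbb N^n$. A *semilinear* set is a finite union of linear sets. We use three standard facts.

- The semilinear sets are, effectively, the sets definable in Presburger arithmetic [6]. Equivalently, they are the Boolean combinations of linear inequalities and linear congruences.
- Every semilinear set is a finite union of linear sets with linearly independent periods [5].
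- Every upward-closed subset of $\mathbb N^n$ is semilinear, by Dickson's lemma.

## 3 Priority Vector Addition Systems and Home Spaces

A *priority vector addition system with states* (PVASS) $\mathcal V$ of dimension $n$ has a finite set $Q$ of states and finitely many edges $(r,a,g,r')$, where $r,r'\in Q$, $a\in\mathbb Z^n$ and $0\le g\le n$. Configurations are written $r(x)$ with $x\in\mathbb N^n$. The edge allows the step $r(x)\to r'(x+a)$ if $x\in F_g$ and $x+a\ge0$.

An edge with $g>0$ is a *testing edge*, and $g$ is then a *level* of $\mathcal V$. The *top level* is the largest level, or $0$ if there is none. In the latter case $\mathcal V$ is a *VASS*. If $g$ is the top level, then vectors of $F_g$ can be added to runs:

$$r(x)\to^* r'(x')\ \text{ and }\ f\in F_g\quad\Longrightarrow\quad r(x+f)\to^* r'(x'+f).\tag{2}$$

We write $q(H)$ for $\{q\}\times H$. A set of configurations is semilinear, or $g$-bounded, if this holds in each state. The sets $\mathrm{post}^*(S)$ and $\mathrm{pre}^*(T)$ consist of the configurations reachable from $S$ and of those that can reach $T$. A set $I$ is *inductive* if $\mathrm{post}^*(I)=I$. Define
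$$\mathrm{Home}(T)=\{c\mid \mathrm{post}^*(c)\subseteq\mathrm{pre}^*(T)\}.$$
This is the largest inductive subset of $\mathrm{pre}^*(T)$. The set $T$ is a *home space* for $S$ if $S\subseteq \mathrm{Home}(T)$.

A *scheme* is an expression $\pi=w_1^*\cdots w_r^*$, where each $w_i$ is a word of edges. The set $\mathrm{pre}_\pi(T)$ consists of the configurations that reach $T$ by a word in $\pi$. It is effectively semilinear when $T$ is, because the $j$-th iteration of a fixed word is enabled under a Presburger condition on $j$ and the starting configuration.

We rely on the following published results.

**Theorem 1.** *The following hold for PVASS.*

1. *Reachability between two configurations is decidable* [20, 2].
2. *If $c$ cannot reach $c'$, then some semilinear inductive set contains $c$ but not $c'$* [7, Section 5.4].
3. *Every semilinear subset of the reachability relation is contained in the relation realized by the words of one scheme* [7, Sections 5.4 and 6].

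We use them in the following form. The routine derivation is in Appendix A.

**Lemma 2.** *Let $S$ and $T$ be semilinear sets of configurations of a PVASS.*

- **(R)** *It is decidable whether $S\cap\mathrm{pre}^*(T)=\emptyset$.*
- **(I)** *If $S\cap\mathrm{pre}^*(T)=\emptyset$, then some semilinear inductive set contains $S$ and avoids $T$.*
- **(F)** *If $S\subseteq \mathrm{pre}^*(T)$, then $S\subseteq\mathrm{pre}_\pi(T)$ for some scheme $\pi$.*

None of these statements depends on the shape of $T$. For home spaces the shape matters.

**Definition 3.** A set $H\subseteq\mathbb N^d$ *crosses* level $g$ if there are $b,p,f\in\mathbb N^d$ with $p\notin F_g$ and $f\in F_g$ such that, for all $\alpha,\beta\in\mathbb N$,
$$b+\alpha p+\beta f\in H\iff\beta=0.$$

A test of level $g$ accepts $\alpha p+\beta f$ exactly when $\alpha=0$. So the test and the target observe two independent quantities.

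**Example 4.** A $g$-bounded set does not cross $g$. Neither does a set $H$ with $H+F_g\subseteq H$. This gives the following examples.

- If, for some $h$, the set $H$ is $h$-bounded and $H+F_h\subseteq H$, then $H$ crosses no level. This covers finite sets ($h=d$) and upward-closed sets ($h=0$).
- The set $\{x\mid x(j)=0\text{ for all }j\in J\}$ crosses $g$ exactly when $J$ and $\{1,\dots,g\}$ are incomparable under inclusion. In that case, take $b=0$ and unit vectors for $p$ and $f$.
- In dimension two, $x(2)\le x(1)$ crosses level $1$, with $b=0$, $p=(1,1)$ and $f=(0,1)$. The sets $x(1)\le x(2)$ and $x(1)\ne x(2)$ do not.

We can now state the dichotomy.

**Theorem 5.** *Let $\Lambda\subseteq\{1,\dots,d\}$ and let $H\subseteq\mathbb N^d$ be semilinear. An* instance *consists of a PVASS of any dimension $n\ge d$ whose levels belong to $\Lambda$, together with a target $T=q(H\times\mathbb N^{n-d})$ for some state $q$. The following are equivalent.*

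- **(a)** *$H$ crosses no level in $\Lambda$.*
- **(b)** *In every instance, $\mathrm{Home}(T)\subseteq\mathrm{pre}_\pi(T)$ for some scheme $\pi$.*
- **(c)** *In every instance, every semilinear subset of $\mathrm{Home}(T)$ lies in a semilinear inductive subset of $\mathrm{Home}(T)$.*
- **(d)** *Given an instance and a configuration $c$, it is decidable whether $c\in\mathrm{Home}(T)$.*

*Moreover, condition (a) is decidable given $\Lambda$ and $H$.*

Together, (b) and (c) give the certificate (1). For $\Lambda=\emptyset$, condition (a) is vacuous, and we recover the known situation for VAS.

## 4 One Zero Test Defeats Every Crossing Target

By (R), the complement of $\mathrm{Home}(T)$ is recursively enumerable (r.e.) for semilinear $T$. For crossing targets, nothing better can be said.

**Theorem 6.** *Let $H\subseteq \mathbb N^d$ cross level $g$, and let $K\subseteq\mathbb N$ be co-r.e. There are a PVASS with exactly one testing edge, of level $g$, a target $T=q(H\times\mathbb N^{n-d})$, and a computable sequence of configurations $c_k$ such that*
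$$c_k\in\mathrm{Home}(T)\iff k\in K.$$

We use the weak computation of polynomials due to Rabin and Hack [10]. For every polynomial $A\in\mathbb N[y_1,\dots,y_m]$, there is a VASS $\mathcal W_A$ with an initial state, $m$ input counters, an output counter and auxiliary counters, with the following property. Started with $y$ on its inputs and zero elsewhere, its output counter takes exactly the values $0,\dots,A(y)$ in reachable configurations. (The usual formulation has a final state. To obtain this one, move the result unit by unit to a fresh counter in that state.)

Given two such polynomials $A$ and $B$, we build a PVASS $\mathcal U$ with these counters:

- a first counter $\alpha$;
- counters $y_1,\dots,y_m$;
- the counters of $\mathcal W_A$, whose output counter we call $\beta$;
- the *working counters*, namely those of a disjoint copy of $\mathcal W_B$ and backups $\bar y_1,\dots,\bar y_m,\bar\beta$.

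The table lists the edges. Each edge also changes $\alpha$ by the sum of its effects on the working counters.

| State | Loops or internal edges | Exit |
|---|---|---|
| *guess* | for $i\ge2$: increment $y_i$ and input $i$ of $\mathcal W_A$ | to the initial state of $\mathcal W_A$ |
| any state of $\mathcal W_A$ | edges of $\mathcal W_A$ | to *load* |
| *load* | for each $i$: decrement $y_i$, increment $\bar y_i$ and input $i$ of $\mathcal W_B$ | to the initial state of $\mathcal W_B$ |
| any state of $\mathcal W_B$ | edges of $\mathcal W_B$ | to *match* |
| *match* | decrement $\beta$ and the output of $\mathcal W_B$, increment $\bar\beta$ | to *undo* |
| *undo* | separate loops: decrement a counter of $\mathcal W_B$; move a unit from $\bar y_i$ to $y_i$; move a unit from $\bar\beta$ to $\beta$ | to *load*, **testing $\alpha=0$** |

Exits leave the counters unchanged. Let $T_0$ be the set of configurations in state *match* with $\beta=0$. Let $c_k$ be the configuration in state *guess* with $k$ on $y_1$ and on the first input of $\mathcal W_A$, and zero elsewhere.

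**Lemma 7.** *In $\mathcal U$, we have $c_k\in\mathrm{Home}(T_0)$ if and only if $A(y)\le B(y)$ for all $y\in\mathbb N^m$ with $y_1=k$.*

*Proof.* Call a configuration *clean* if its state is *load* and both $\alpha$ and all working counters are zero. Its *data* $(y,v)$ are the values of $y_1,\dots,y_m$ and $\beta$.

A run from $c_k$ is clean when it first enters *load*. The possible data are exactly the pairs with $y_1=k$ and $v\le A(y)$. Every run that has not yet entered *load* can be extended to do so. Hence $c_k\in\mathrm{Home}(T_0)$ if and only if all these clean configurations belong to $\mathrm{Home}(T_0)$.

Let $c$ be clean with data $(y,v)$. Along every run from $c$, the counter $\alpha$ equals the sum of the working counters. The sums $y_i+\bar y_i$ and $\beta+\bar\beta$ stay constant, as do the counters of $\mathcal W_A$ other than $\beta$. Therefore every use of the testing edge leads back to $c$ itself.

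Moreover, every configuration reachable from $c$ can return to $c$: proceed to *undo*, empty the working counters, and take the testing edge. So $c\in\mathrm{Home}(T_0)$ if and only if $c$ reaches $T_0$ without using the testing edge.

Such a run loads some $y'\le y$ into $\mathcal W_B$. It obtains an output of at most $B(y')\le B(y)$, and can decrement $\beta$ at most that often. Conversely, it can load $y$ and obtain $B(y)$. Thus $c\in\mathrm{Home}(T_0)$ if and only if $v\le B(y)$. ∎

**Example 8.** For $A=B=y_2^2$ we obtain the system of the introduction, and $c_0\in\mathrm{Home}(T_0)$. Suppose that $\mathrm{post}^*(c_0)\subseteq S\subseteq\mathrm{pre}^*(T_0)$. The clean configurations of $S$, projected to $(y_2,\beta)$, then form exactly the set $\{\beta\le y_2^2\}$. So $S$ is not semilinear.

*Proof of Theorem 6.* By Matiyasevich's theorem [18], there is an integer polynomial $D$ such that $k\notin K$ if and only if $D(y)=0$ for some $y\in\mathbb N^m$ with $y_1=k$. Write $1-D^2=A-B$, where $A$ and $B$ have non-negative coefficients. Then $A(y)\le B(y)$ if and only if $D(y)\neq0$. By Lemma 7, the system $\mathcal U$ satisfies
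$$c_k\in\mathrm{Home}(T_0)\iff k\in K.$$

Let $b,p,f$ witness the crossing. Put $d$ new counters in front of those of $\mathcal U$, initially zero. An edge that changes $(\alpha,\beta)$ by $(s,t)$ now also adds $sp+tf$ to the new counters. They therefore hold $\alpha p+\beta f$ and never block an update. Replace the test $\alpha=0$ by a test of level $g$. The two are equivalent because $p\notin F_g$ and $f\in F_g$.

Finally, add a state $q$, an edge from *match* to $q$ that adds $b$ to the new counters, and an edge back that subtracts $b$. A visit to $q$ can always be reversed and has no lasting effect. In state $q$, the first $d$ counters hold $b+\alpha p+\beta f$, which lies in $H$ exactly when $\beta=0$. Hence $c_k\in\mathrm{Home}(T)$ in the new system if and only if $c_k\in\mathrm{Home}(T_0)$ in $\mathcal U$. ∎

**Corollary 9.** *In Theorem 6, let $H$ be semilinear and $K$ undecidable. For some $k$ we have $c_k\in\mathrm{Home}(T)$, although no semilinear set $S$ satisfies*
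$$\mathrm{post}^*(c_k)\subseteq S\subseteq\mathrm{pre}^*(T).$$
*In particular, no scheme leads from all of $\mathrm{post}^*(c_k)$ to $T$. The same holds for $\mathcal U$ and $T_0$.*

*Proof.* Suppose that such a set exists for every $k\in K$. By (F), we then have $k\in K$ if and only if $\mathrm{post}^*(c_k)\subseteq\mathrm{pre}_\pi(T)$ for some $\pi$. For a given $\pi$, this inclusion is decidable by (R), applied to the complement of $\mathrm{pre}_\pi(T)$. So $K$ is r.e. as well as co-r.e., a contradiction. ∎

## 5 Cores and Recurrent Points

### 5.1 Cores

We use the following notion of Jančar and Leroux [11].

**Definition 10.** A set $C$ of configurations is a *core* for $T$ if $C\cap\mathrm{pre}^*(T)=\emptyset$ and every configuration can reach $T\cup C$.

**Lemma 11.** *Let $T$ be a semilinear set of configurations of a PVASS, with a semilinear core $C$.*

1. *$\mathrm{Home}(T)$ is the complement of $\mathrm{pre}^*(C)$.*
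2. *$\mathrm{Home}(T)\subseteq\mathrm{pre}_\pi(T)$ for some scheme $\pi$.*
3. *Every semilinear $S\subseteq\mathrm{Home}(T)$ lies in a semilinear inductive subset of $\mathrm{Home}(T)$.*
4. *A semilinear core can be computed from the PVASS and $T$.*

*Proof.* (1) A configuration that reaches $C$ is not in $\mathrm{Home}(T)$. Conversely, a configuration outside $\mathrm{Home}(T)$ reaches one outside $\mathrm{pre}^*(T)$, which must reach $C$.

(2) By (F), one scheme leads from all configurations to $T\cup C$. By (1), it leads from $\mathrm{Home}(T)$ to $T$.

(3) By (1) and (I), some semilinear inductive set contains $S$ and avoids $C$. It cannot reach $C$, so it lies in $\mathrm{Home}(T)$.

(4) Enumerate pairs of a semilinear set $C'$ and a scheme $\pi$. Use (R) to check that $C'$ cannot reach $T$, and Presburger arithmetic to check that $\mathrm{pre}_\pi(T\cup C')$ contains all configurations. Any pair that passes gives a core, and by (F) some pair passes. ∎

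The next lemma combines [11, Proposition 2.2] with (I).

**Lemma 12.** *If semilinear sets $T_1$ and $T_2$ have semilinear cores in a PVASS, then so does $T_1\cup T_2$.*

*Proof.* By (I), enlarge a core for $T_i$ to a semilinear inductive set $I_i$ avoiding $T_i$. The set $I_1\cap I_2$ cannot reach $T_1\cup T_2$. A configuration that cannot reach $T_1\cup T_2$ can reach $I_1$, and from there it can reach $I_2$ without leaving $I_1$. So $I_1\cap I_2$ is a core. ∎

### 5.2 Recurrent Points

**Definition 13.** A point $h\in H$ is *$g$-recurrent in $H$* if, for every $f\in F_g$, we have $h+tf\in H$ for infinitely many $t\in\mathbb N$.

**Lemma 14.** *A semilinear set $H$ does not cross $g$ if and only if its points that are not $g$-recurrent form a $g$-bounded set. This condition is decidable.*

*Proof.* If $b,p,f$ witness a crossing, then no point $b+\alpha p$ is $g$-recurrent, and $\|b+\alpha p\|_g$ is unbounded.

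For the converse, describe $H$ by finitely many inequalities $\ell_i(x)\ge c_i$ and congruences modulo some $M\ge1$. Let $f\in M\cdot F_g$. The truth value of $h+tf\in H$ is constant for large $t$. That value depends only on $h$ and on the signs ($-$, $0$ or $+$) of the numbers $\ell_i(f)$. Choose a finite set $R\subseteq M\cdot F_g$ with one vector for each sign pattern that occurs.

If $f$ witnesses that $h$ is not $g$-recurrent, then so does $Mf$, and hence so does a vector of $R$. For $f\in R$, consider the semilinear set
$$L_f=\{h\in H\mid h+tf\notin H\text{ for all }t\ge1\}.$$
Take a non-recurrent point $h$ with witness $f\in R$. The last point of $H$ on the ray $h+\mathbb Nf$ belongs to $L_f$ and has the same value of $\|\cdot\|_g$ as $h$.

Suppose now that the non-recurrent points are not $g$-bounded. Since $R$ is finite, some $L_f$ is not $g$-bounded. One of its linear components has a period $p\notin F_g$. With $b$ the base of that component, $b,p,f$ witness a crossing.

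We have also shown that $H$ crosses $g$ exactly when some $L_f$ with $f\in R$ is not $g$-bounded. The set $R$ is computable, so this is decidable. ∎

### 5.3 Comparison with the Construction for VAS

Jančar and Leroux construct a semilinear core for every semilinear target of a Petri net [11, Theorem 9.3]. Their argument adds the periods of the target to entire runs. In a PVASS, (2) allows this only for periods in the face of the top level.

For targets with such periods, Lemma 16 below adapts their argument from [11, Section 6], within an induction over the levels. For other targets the conclusion can be false, by Corollary 9 and Lemma 11. Recurrence provides the additional argument for the remaining non-crossing targets.

## 6 Non-Crossing Home Spaces Are Flattable

### 6.1 Proof Outline for Theorem 5

The positive direction follows from the existence of cores.

**Theorem 15.** *Let $\mathcal V$ be a PVASS of dimension $n$ with a state $q$. If a semilinear set $H\subseteq\mathbb N^n$ crosses no level of $\mathcal V$, then $q(H)$ has a semilinear core.*

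We split $H$ into a part near the top face and a part consisting of recurrent points. The following two lemmas, proved in Sections 6.2 and 6.3, treat these parts.

**Lemma 16.** *In a PVASS with top level $g$, every $g$-bounded semilinear set of configurations has a semilinear core.*

**Lemma 17.** *In a PVASS with top level $g$, let $H$ be a semilinear set all of whose points are $g$-recurrent. Then $\mathrm{pre}^*(q(H))\cap(Q\times F_g)$ is semilinear.*

If $\mathcal V$ has top level $g>0$, let $\mathcal V^-$ be obtained by deleting the edges of level $g$. These edges can only be taken from $Q\times F_g$, which gives the following observation.

> **(∗)** If a configuration cannot reach $Q\times F_g$ in $\mathcal V^-$, then all its runs in $\mathcal V$ are runs of $\mathcal V^-$.

*Proof of Theorem 15.* We use induction on the number of levels. If there are none, Lemma 16 applies with $g=0$.

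Otherwise let $g$ be the top level. By Lemma 14, there is a number $\kappa$ such that every $h\in H$ with $\|h\|_g>\kappa$ is $g$-recurrent in $H$. Put
$$H_1=\{h\in H\mid\|h\|_g\le\kappa\},\qquad H_2=H\setminus H_1.$$
The target $q(H_1)$ has a semilinear core by Lemma 16. By Lemma 12, it suffices to find one for $T=q(H_2)$.

If $h\in H_2$, $h'\in H$ and $h'\ge h$, then $h'\in H_2$. So, for every level, a point of $H_2$ that is recurrent in $H$ is also recurrent in $H_2$. It follows that all points of $H_2$ are $g$-recurrent in $H_2$. By Lemma 14, it also follows that $H_2$ crosses no level of $\mathcal V$.

Let $\Phi=Q\times F_g$. In $\mathcal V^-$, the set $T$ has a semilinear core by induction. So does $\Phi$, by Lemma 16, since the top level of $\mathcal V^-$ is smaller than $g$. Lemma 12 gives a semilinear core $C_0$ for $T\cup\Phi$ in $\mathcal V^-$. By (∗), no configuration of $C_0$ can reach $T$ in $\mathcal V$.

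Now work in $\mathcal V$. By Lemma 17, the set $C_1=\Phi\setminus\mathrm{pre}^*(T)$ is semilinear. Every configuration can reach $T$, $C_0$ or $\Phi$, and every configuration of $\Phi$ belongs to $C_1$ or can reach $T$. Thus $C_0\cup C_1$ is a core for $T$. ∎

*Proof of Theorem 5.* Assume (a). Then $H\times\mathbb N^{n-d}$ crosses no level in $\Lambda$, since a crossing would project to a crossing of $H$. By Theorem 15, every instance has a semilinear core. Lemma 11 gives (b) and (c). For (d), compute a core $C$ by Lemma 11 and use (R) to decide whether $c$ reaches $C$.

If (a) fails, apply Theorem 6 to an undecidable co-r.e. set. This refutes (d), and Corollary 9 refutes (b) and (c). Decidability of (a) is part of Lemma 14. ∎

### 6.2 Proving Lemma 16: Targets Near the Top Face

We use induction on the number of levels. The set of all configurations is a core for the empty target. By Lemma 12, we may therefore assume that the target is linear:
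$$T=q(b+P\,\mathbb N^m),$$
where the columns of the matrix $P$ are the periods. They lie in $F_g$ because $T$ is $g$-bounded. Consider the strip
$$N=\{r(x)\mid r\in Q,\ \|x\|_g\le\|b\|_g\},$$
which contains both $T$ and $Q\times F_g$.

**Reaching the strip.** We first find a semilinear core $C_0$ for $N$. If $g=0$, then $N$ contains all configurations and we take $C_0=\emptyset$. Otherwise $N$ is also bounded with respect to the top level of $\mathcal V^-$. By induction it has a semilinear core $C_0$ in $\mathcal V^-$, and by (∗) this is also a core for $N$ in $\mathcal V$.

**Descending within the strip.** A *presentation* is a triple $(r,y,u)$ with $r(y)\in N$ and $u\in\mathbb N^m$. It denotes the configuration $r(y+Pu)$. It is *reducible* if this configuration can reach one denoted by a presentation $(r',y',u')$ with $\|y'\|<\|y\|$.

Reducibility is preserved when we add $f\in F_g$ to $y$ and $v\in\mathbb N^m$ to $u$. Indeed, by (2) we can add $f+Pv$ to the witnessing run, and present its end by $(r',y'+f,u'+v)$.

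There are finitely many choices for $r$ and the first $g$ entries of $y$. For each choice, the reducible presentations are upward closed in the remaining entries of $(y,u)$. They therefore form a semilinear set.

Similarly, fix $r$ and $y$. The set of $u$ with $r(y+Pu)\in\mathrm{pre}^*(T)$ is upward closed, by (2) and because $T$ is closed under adding periods. Consequently the following two sets are semilinear:

- $C_1$, the configurations denoted by irreducible presentations with $\|y\|>\|b\|$;
- $C_2$, the configurations outside $\mathrm{pre}^*(T)$ denoted by presentations with $\|y\|\le\|b\|$.

Every configuration of $T$ has a presentation $(q,b,u)$, so $C_1$ cannot reach $T$. Neither can $C_0$ or $C_2$.

Finally, every configuration can reach $C_0$ or some $r(x)\in N$. In the second case, start with the presentation $(r,x,0)$ and reduce as long as possible. This process terminates, and its last configuration lies in $C_1$, $C_2$ or $\mathrm{pre}^*(T)$. Hence $C_0\cup C_1\cup C_2$ is a core for $T$. ∎

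### 6.3 Proving Lemma 17: Recurrent Targets

Fix a state $r$, and let $X=\{x\in F_g\mid r(x)\in\mathrm{pre}^*(q(H))\}$. Describe $H$ by inequalities and by congruences modulo $M$. We prove the following claim by induction on $m$.

> For every map $\varphi(u)=a+Pu$ on $\mathbb N^m$, where $a$ and the columns of $P$ lie in $F_g$, the set $\varphi^{-1}(X)$ is semilinear.

This suffices, since $F_g$ is the image of such a map. The case $m=0$ is trivial.

Let $m\ge1$. By treating each residue class of $u$ modulo $M$ separately, we may assume that all entries of $P$ are multiples of $M$. If $\varphi^{-1}(X)$ is empty, we are done. Otherwise choose $u_0$ in it and a run $r(\varphi(u_0))\to^*q(h)$ with $h\in H$. Put
$$U=\{u\in\mathbb N^m\mid h+Pu\in H\}.$$
This set has three properties.

- By (2), we have $u_0+U\subseteq\varphi^{-1}(X)$.
- The congruences do not depend on $u$, so $U$ is a Boolean combination of inequalities $\lambda_j(u)\ge c_j$, with linear forms $\lambda_j$.
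- Since $h$ is $g$-recurrent, every $u\in\mathbb N^m$ satisfies $tu\in U$ for infinitely many $t$.

Write the semilinear set $Z=\mathbb N^m\setminus(u_0+U)$ as a finite union of linear sets with linearly independent periods. We show that each has fewer than $m$ periods.

Suppose instead that $z+\mathbb Nv_1+\dots+\mathbb Nv_m\subseteq Z$, with $v_1,\dots,v_m$ independent. Choose a combination $v$ of the $v_i$, with positive integer coefficients, on which no nonzero form $\lambda_j$ vanishes. This is possible because the $v_i$ span $\mathbb Q^m$. For the same reason, all entries of $v$ are positive.

For large $t$, the vector $z+tv-u_0$ is non-negative and satisfies exactly the same inequalities $\lambda_j\ge c_j$ as $tv$. Since $tv\in U$ for infinitely many $t$, we obtain $z+tv\in u_0+U$ for some $t$. This contradicts $z+tv\in Z$.

Each linear component of $Z$ is thus the image of a map $\psi(w)=z+Vw$ on some $\mathbb N^{m'}$ with $m'<m$. The induction hypothesis applies to $\varphi\circ\psi$. Hence
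$$\varphi^{-1}(X)\cap\psi(\mathbb N^{m'})=\psi\big((\varphi\circ\psi)^{-1}(X)\big)$$
is semilinear. The set $\varphi^{-1}(X)$ is the union of $u_0+U$ and these finitely many sets. ∎

## 7 Liveness of Petri Nets with Nested Inhibitor Arcs

In a Petri net with *nested inhibitor arcs*, each transition $t$ has an input vector $a_t$, an output vector $b_t$ and a level $g_t\geq 0$. It is enabled on the set
$$E_t=\{x\in F_{g_t}\mid x\ge a_t\},$$
and replaces $x$ by $x-a_t+b_t$. A marking is *live* if, from every marking reachable from it, every transition can eventually fire. A marking $x'$ is a *home state* for $x$ if $\{x'\}$ is a home space for $\{x\}$.

For ordinary Petri nets, liveness reduces to reachability [9], and the existence of a live marking is decidable [12]. Both decidability results extend.

**Corollary 18.** *For Petri nets with nested inhibitor arcs, it is decidable whether a given marking is live, whether a live marking exists, and whether one given marking is a home state for another.*

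*Proof.* Convert the net to a PVASS with a main state $q$ and one intermediate state per transition. A first edge tests level $g_t$ and subtracts $a_t$, and a second edge adds $b_t$ and returns to $q$.

By Example 4, singletons and the sets $E_t$ cross no level. Theorem 15 and Lemma 11 provide computable cores for them. Together with (R), this decides the home-state property.

Let $C$ be the union of the cores for the sets $q(E_t)$. A marking $x$ is live exactly when $q(x)\notin\mathrm{pre}^*(C)$, which is decidable. To decide existence, search in parallel for such a marking and for a scheme $\pi$ with $q(\mathbb N^n)\subseteq\mathrm{pre}_\pi(C)$. By (F), exactly one search succeeds. ∎

The next two problems are decidable for ordinary Petri nets by [11]. They ask whether the deadlocks form a home space, and whether the markings with a permanently disabled transition fail to form one. Both sets are effectively semilinear in that setting.

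**Corollary 19.** *For each of the following questions, there is a fixed Petri net with one inhibitor arc for which the question is undecidable, given the initial marking.*

1. *Can a deadlock be reached from every reachable marking?*
2. *Is some live marking reachable?*

*Proof.* (1) Take $\mathcal U$ for an undecidable co-r.e. set $K$, as in the proof of Theorem 6. Add a state *halt*, an edge without effect from *match* to *halt*, and an edge from *halt* to *undo* that decrements $\beta$ and increments $\bar\beta$ and $\alpha$. This preserves the invariants in the proof of Lemma 7.

The deadlocks reachable from $c_k$ are exactly the reachable configurations in *halt* with $\beta=0$. Indeed, in *undo* either a loop or the test is enabled, and every other old state has an unconditional exit.

Consider a clean configuration $c$ with data $(y,v)$. Every configuration reachable from $c$, other than a deadlock, can return to $c$ through the testing edge. A deadlock is reachable from $c$ exactly when $v\le B(y)$. So question 1 has a positive answer for $c_k$ exactly when $k\in K$. Representing states by places gives a net $\mathcal N$ with one inhibitor arc, from $\alpha$.

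(2) We let transitions fire in harmless trials, in the spirit of the reductions in [9]. Add places *idle*, *real* and *done*, and places $\mathit{go}_t$ and $\mathit{trial}_t$ for every transition $t$ of $\mathcal N$. Each $t$ now also consumes a token from $\mathit{go}_t$ and produces one on *done*. Add the transitions
$$\mathit{idle}\to\mathit{go}_t+\mathit{real},\qquad \mathit{go}_t+\mathit{real}\to\mathit{idle},\qquad \mathit{done}+\mathit{real}\to\mathit{idle}.$$
For every $t$ other than the testing transition, using its original vectors $a_t$ and $b_t$, also add
$$\mathit{idle}+\mathit{load}\to\mathit{go}_t+\mathit{trial}_t+\mathit{load}+a_t,\qquad \mathit{done}+\mathit{trial}_t+b_t\to\mathit{idle}.$$

Start from $c_k$ with one token on *idle*. The new net works in rounds from *idle* to *idle*, and every round that starts can be completed. A round does nothing, fires one transition of $\mathcal N$, or performs a trial. A trial requires *load* to be marked and has zero total effect. So the markings between rounds correspond exactly to the reachable markings of $\mathcal N$.

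If $k\in K$, every reachable marking can reach a deadlock of $\mathcal N$. No trial can start afterwards, so no reachable marking is live.

If $k\notin K$, a clean configuration with $v>B(y)$ is reachable. From there, the testing transition can always fire again and mark *load*. Every other transition can then fire in a suitable round, so this marking is live. ∎

## 8 Conclusion

Semilinear invariants and flattability each extend from VAS to Priority VAS for arbitrary semilinear targets. Their combination for home spaces does not. When additional untested counters are allowed, it extends exactly to the targets that cross no test, and the same condition separates decidability from undecidability. One testing edge suffices for the lower bound.

Two quantitative questions remain. Our algorithms find cores by enumeration and give no complexity bound, so we do not know whether liveness with nested inhibitor arcs is Ackermannian. We have also made no attempt to minimize the number of counters in Theorem 6.

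## A Proofs of Section 3

*Proof of Lemma 2.* Extend the PVASS by states $s$ and $t$, and by a fresh state for each linear component of $S$ and of $T$.

- For a component of $S$, enter its fresh state from $s$ by adding the base. Add the periods by loops, and move without effect to the state of the component.
- For a component of $T$, move without effect from the state of the component to its fresh state. Subtract the periods by loops, and enter $t$ by subtracting the base.

The original configurations reachable from $s(0)$ form $\mathrm{post}^*(S)$. Those that can reach $t(0)$ form $\mathrm{pre}^*(T)$. So (R) follows from Theorem 1(1).

For (I), take a semilinear inductive set containing $s(0)$ but not $t(0)$, and restrict it to the original states. It contains $S$ and avoids $T$.

For (F), the set $S\times\{t(0)\}$ is a semilinear subset of the extended reachability relation. By Theorem 1(3), it is covered by a scheme $w_1^*\cdots w_r^*$. Let $u_i$ be the longest prefix of $w_i$ that consists of original edges. Take a run in this scheme from $c\in S$ to $t(0)$, and stop it just before its first new edge. The shortened run ends in $T$, and its word belongs to $u_1^*\cdots u_r^*$. ∎
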